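# Pure Exploration with All Quantiles at Once: The Price of an Unknown Reward Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure exploration in multi-armed bandits whose arms come from an unknown monotone likelihood ratio family. One arm then has the largest λ-quantile for every λ, but the cost of finding it depends strongly on the level that is examined. We give algorithms that only compare rewards and that learn how to combine all levels. Finding an arm within Hellinger distance $\epsilon$ of the best of $K$ arms, with probability $1-\delta$, is shown to take
$$\Theta\left(\frac{K}{\epsilon^2}\left(\ln\frac1\delta+\sqrt{\ln\frac1\delta\,\ln\frac1\epsilon}\right)\right)$$
samples. The square-root term is the price of not knowing the family. For identifying the best arm exactly we give gap-dependent upper bounds, together with lower bounds showing that each of their terms is needed.

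## 1 Introduction

In the pure exploration version of the multi-armed bandit (MAB) problem, an agent samples $K$ reward distributions adaptively and must name the best one using few samples. The known algorithms fix in advance the statistic by which arms are compared, such as the mean, a quantile, or the likelihood in a given model.

In this paper the statistic has to be learned. We assume that the arms belong to a family with monotone likelihood ratio (MLR), and the agent is not told which. The assumption covers all natural exponential families, all location families with log-concave noise, and all increasing transformations of these. Every quantile then points to the same best arm. The arms are separated by their Hellinger distance $h$, since order $h^{-2}$ samples are needed even to tell two known distributions apart. We ask how close to this rate the agent can get.

For Bernoulli arms compared by their means, the PAC sample complexity is of order $K\epsilon^{-2}\ln(1/\delta)$ [11, 17]. Gap-dependent bounds were given in [15], and the Gaussian instance complexity was recently determined in [2, 22]. Bounds in terms of mean gaps can exceed the Hellinger rate polynomially.

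Quantile bandits were studied in [10, 14, 18, 20]. Our starting point is the Max-Q algorithm of David and Shimkin [10]. They showed that at level $\lambda$, an arm with gap $\Delta_{k,\lambda}$ costs about $\lambda/\Delta_{k,\lambda}^2$ samples. Because of the factor $\lambda$, a tail level can be far more informative than the median. In all these works the level is an input. However, the most informative level is unknown and depends on the arm, and even the best single threshold can lose a factor $\ln(1/h)$ against the Hellinger rate [19].

Unknown exponential families were treated in [4, 7], for asymptotic regret. Sequential tests of stochastic dominance appear in [1], and rank tests with estimated scores are classical [5]. Two works are closest to ours in their rates. Compton and Valiant [9] attain the Hellinger rate for location estimation under unknown symmetric log-concave noise, and mixtures thereof, up to three logarithmic factors. Wei, Wainwright and Guntuboyina [21] show that detecting a monotone signal in a $d$-dimensional Gaussian model requires squared norm of order $\sqrt{\ln d}$. Our square-root term has the same origin.

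Write $\ell=\ln(1/\delta)$ and $L=\ln(e/\epsilon)$. Let $h_k$ be the Hellinger distance of arm $k$ from the best arm, and let $L_k=\ln(e/h_k)$. We prove the following, with universal constants.

1. The PAC sample complexity is $\Theta\big(K(\ell+\sqrt{\ell L})/\epsilon^2\big)$.
2. A single algorithm identifies the best arm with a gap-dependent bound. When all gaps are of order $\epsilon$ and $K+\ell\ge\ln L$, the bound is
$$\Theta\big((K\ell+K\sqrt L+\sqrt{K\ell L})/\epsilon^2\big),$$
and this is optimal. The three terms pay for rejecting the arms, for locating the best one, and for learning the statistic.
3. If the best arm dominates the others in likelihood ratio, but the others need not be comparable, the complexity is $\Theta\big(\sum_{k\ge2}(\ell+\sqrt{\ell L_k})/h_k^2\big)$. This holds for every vector of small gaps, provided that $\delta\le1/\max_kL_k$.

The algorithms rest on one observation: the reciprocal costs $\Delta_\lambda^2/\lambda$, summed over the dyadic levels of both tails, are at least of order $h^2$. A rough estimate of their distribution over the levels already gives a useful statistic. Since that statistic is monotone, errors in the estimate can cost samples but cannot invalidate a test.

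Section 2 defines the model and Section 3 proves the lower bounds. Section 4 presents and analyzes the algorithms. Section 5 compares the bounds with earlier ones on three examples, and Section 6 concludes.

## 2 Model Definition

There are $K\ge2$ arms. Arm $k$ yields i.i.d. real rewards with CDF $F_k$. An algorithm samples arms sequentially, possibly at random, stops after $T\le\infty$ samples and returns an arm $k'$. Its sample complexity is $E[T]$. Throughout, $\delta\le0.01$, and $c,C$ denote positive universal constants whose values may change.

For two distributions $F,G$, let $M=(F+G)/2$, and write $dG=(1+\rho)dM$ and $dF=(1-\rho)dM$. The Hellinger distance $h$ is the metric given by
$$h^2(F,G)=\frac12\int\big(\sqrt{dF}-\sqrt{dG}\big)^2=1-\int\sqrt{1-\rho^2}\,dM\le\int\rho^2\,dM.\tag{1}$$

**Definition 1.** *We write $F\preceq G$ if $G(x)\le F(x)$ for all $x$. We write $F\preceq_{lr}G$ if $\rho$ can be chosen nondecreasing.*

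The second relation is the likelihood ratio order, and it implies the first. We shall use that
$$F\preceq G\preceq_{lr}H\quad\Longrightarrow\quad h(G,H)\le h(F,H).\tag{2}$$
To see this, let $w$ be $\sqrt{dH/dG}$ clipped to $[1/m,m]$, which is nondecreasing. Then
$$2\big(1-h^2(F,H)\big)\le\int w\,dF+\int w^{-1}dH\le\int w\,dG+\int w^{-1}dH,$$
and the right side tends to $2(1-h^2(G,H))$ as $m\to\infty$.

**Definition 2.** *An instance is* ordered *if every two arms are comparable under $\preceq_{lr}$. It is* dominated *if some arm, called optimal, is above all others under $\preceq_{lr}$.*

Arms taken from any MLR family form an ordered instance, and ordered instances are dominated. In the analysis, arm 1 is optimal and the *gaps* $h_k=h(F_k,F_1)$ satisfy $0=h_1\le h_2\le\dots\le h_K$. The algorithm does not know this numbering.

**Definition 3.** *For $\epsilon\in[0,1]$, an algorithm is* $(\epsilon,\delta)$-correct *on a class of instances if $P(T<\infty,\ h_{k'}>\epsilon)\le\delta$ on each of them. The class is that of ordered instances unless stated otherwise.*

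Our algorithms only compare rewards, and they break ties by independent uniform labels. We may therefore assume that all CDFs are continuous. Indeed, let $\bar F$ be the average of the arms, and replace a reward $x$ with label $u$ by $(1-u)\bar F(x-)+u\bar F(x)$. This preserves comparisons almost surely, as well as both orders and all Hellinger distances.

The Hellinger gap controls the quantile gaps of [10]. Let $x^*_\lambda$ be a point that arm 1 exceeds with probability $\lambda$, and let arm $k$ exceed it with probability $\lambda-\Delta_{k,\lambda}$. By data processing,
$$h_k^2\ge\tfrac12\Big(\sqrt\lambda-\sqrt{\lambda-\Delta_{k,\lambda}}\Big)^2\ge\frac{\Delta_{k,\lambda}^2}{8\lambda}.\tag{3}$$
So an arm with $h_k\le\epsilon$ has $\Delta_{k,\lambda}\le\epsilon\sqrt{8\lambda}$ at all levels simultaneously.

## 3 Lower Bounds

The bounds of this section hold for all algorithms, whether or not they are based on comparisons.

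**Theorem 1.** *There are universal constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.*

1. *For every $(\epsilon,\delta)$-correct algorithm there is an ordered instance on which*
$$E[T]\ge cK\,\frac{\ell+\sqrt{\ell L}}{\epsilon^2}.$$
2. *For every $(0,\delta)$-correct algorithm there is an ordered instance with $h_2=\dots=h_K\in(\epsilon,40\epsilon]$ on which*
$$E[T]\ge c\,\frac{K\ell+K\sqrt L+\sqrt{K\ell L}}{\epsilon^2}.$$
3. *Let $\epsilon_2,\dots,\epsilon_K\in(0,\epsilon_0]$. For every algorithm that is $(0,\delta)$-correct on dominated instances, there is such an instance with gaps $h_k\in(\epsilon_k,40\epsilon_k]$, up to renumbering, on which*
$$E[T]\ge c\sum_{k=2}^K\frac{\ell+\sqrt{\ell L_k}}{h_k^2}.$$
4. *If $K=2$, then for every $(0,\delta)$-correct algorithm there are ordered instances with $h_2\to0$ on which $E[T]\ge c\sqrt{L_2\ln L_2}/h_2^2$.*

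The square-root terms are due to ignorance of the family. For example, the instances in part 2 contain only two distributions. An agent who knew them could classify any arm from $O(\ell/\epsilon^2)$ samples.

The proof hides the difference between two arms at a sparse random set of quantile levels, in the spirit of the Gaussian priors of [3, 21]. Part 4 adds an argument of Farrell [13].

*Proof.* (Theorem 1). Let $U$ be the uniform distribution on $(0,1)$. Given a parameter $x$, Lemma 1 below provides a random nonincreasing density $f$ and a sample size $n$. Call $f$ *good* if $h(f,U)>\epsilon$. Note that $f\preceq_{lr}U\preceq_{lr}\check f$, where $\check f(u)=f(1-u)$.

Let $N_k$ be the number of samples of arm $k$, and regard the rewards of each arm as drawn in advance. We may assume that $T$ is almost surely finite on the instances for which a bound is claimed. In this proof the arms keep their original labels.

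We use two facts. First, by data processing, every event $A$ satisfies
$$P(A)\le\frac{KL(P,P')+\ln2}{\ln(1/P'(A))}.\tag{4}$$
In particular, $KL(P,P')\le\ell/8$ and $P'(A)\le2\delta$ imply $P(A)\le1/3$.

Second, suppose that arms $1$ and $k\ne1$ are uniform and the rest are below $U$ under $\preceq_{lr}$, within the class on which the algorithm is $(0,\delta)$-correct. Then
$$P(T<\infty,\ k'=1)\le\delta.\tag{5}$$
Indeed, give arm $k$ the density $1+\eta(2u-1)$, so that arm 1 is a wrong answer. Let $\eta\to0$ in the probability of $\{T\le m,k'=1\}$, and then let $m\to\infty$.

*Part 1.* Take $x=\ell/8$. Under $P_0$ all arms are uniform. Under $P_k$, arm $k$ has the random density $\check f$ instead. The event $A_k=\{T<\infty,N_k\le n,k'\ne k\}$ depends on arm $k$ only through its first $n$ rewards. If $f$ is good, $k$ is the only acceptable answer under $P_k$, so $P_k(A_k)\le2\delta$. By Lemma 1(ii) and (4), $P_0(A_k)\le1/3$. Hence
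$$\sum_kP_0(N_k>n)\ge K-1-K/3\ge K/6,$$
and $E_0[T]\ge Kn/6$.

*Part 2.* First take $x=1/50$, with $P_0,P_k$ as above. Let $A_k$ be the event that, within $Kn/10$ steps, arm $k$ is either returned or sampled more than $n$ times. This event depends on arm $k$ only through its first $n$ rewards, and $\sum_kP_0(A_k)\le1+K/10\le0.6K$.

By Lemma 1(ii) and Pinsker's inequality, $P_k(A_k)\le0.7$ for some $k$. Under that $P_k$, with probability at least $0.3-\delta-0.01$, the density $f$ is good and $T>Kn/10$. So some good $f$ gives $E[T]\ge cK\sqrt L/\epsilon^2$.

Next take $x=(K-1)\ell/8$. Under $P$, arm 1 is uniform and all other arms have the same random density $f$. Under $P^{(k)}$, arm $k$ is made uniform as well. Stop the algorithm after $n$ samples, and treat the rewards of arm 1 as internal randomness. By Lemma 1(iii), $KL(P,P^{(k)})\le\ell/8$ for some $k$.

By (4) and (5), $P(T\le n,k'=1)\le1/3$. Thus $P(f\text{ good},\,T>n)\ge1/2$, and some good $f$ gives $E[T]\ge c(K\ell+\sqrt{K\ell L})/\epsilon^2$. The larger of the two bounds proves the claim.

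*Part 3.* Let arm 1 be uniform. Give the other arms independent densities $f_k$, built with $x=\ell/8$ and accuracy $\epsilon_k$, each conditioned to be good. Let $n_k$ be the corresponding sample sizes.

Fix $k$, and remove the conditioning on $f_k$ only. Lemma 1(iii) with one arm, together with (4) and (5), bounds the probability of $\{N_k\le n_k,k'=1\}$ by $1/3$. Restoring the conditioning raises this to at most $0.34$. Therefore $E[N_k]\ge n_k/2$ for every $k$, on average over the instances. Summing over $k$ proves the claim.

*Part 4.* For large $m$ take $\epsilon=\epsilon_m=e^{1-m^2}$ and $x=(\ln m)/8$, and let $n_m$ be the sample size. Here $L=m^2$. The events $A_m=\{n_{m-1}<T\le n_m\}$ are disjoint, so $P_0(A_m)\le1/m$ for infinitely many $m$.

For such $m$, let arm 1 be uniform and arm 2 have the random density $f$. By Lemma 1(iii) and (4), $P(A_m)\le1/3$ once $m$ is large. Since $n_{m-1}\epsilon_m^2\to0$, the first $n_{m-1}$ steps have total variation distance $o(1)$ from their law under $P_0$. So (5) gives $P(T\le n_{m-1},k'=1)\le\delta+o(1)$. It follows that $P(f\text{ good},\,T>n_m)\ge1/2$. □

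**Lemma 1.** *There are universal $c,\epsilon_0>0$ with the following property. Let $x\ge1/50$, $\epsilon\le\epsilon_0$ and $n=\lceil c(x+\sqrt{xL})/\epsilon^2\rceil$. There is a random nonincreasing density $f$ on $(0,1)$ such that:*

*(i) Always $h(f,U)\le40\epsilon$, and $P(h(f,U)\le\epsilon)\le0.01e^{-8x}$.*

*(ii) $KL(U^{\otimes n},E[f^{\otimes n}])\le x$.*

*(iii) Consider an adaptive procedure that takes at most $n$ samples in total from any number of arms. Let $P$ be the law of its history, averaged over $f$, when all arms have density $f$. Let $P^{(k)}$ be this law when arm $k$ is uniform instead. Then $\sum_kKL(P,P^{(k)})\le x$.*

*Proof.* It suffices to prove the claims for some integer $n\ge c(x+\sqrt{xL})/\epsilon^2$. We use the following elementary bounds, valid for densities $f\le2$ and numbers $y\ge1/2$:
$$\tfrac1{12}\int(f-1)^2\le h^2(f,U)\le\tfrac12\int(f-1)^2,\qquad-\ln y\le1-y+(1-y)^2.\tag{6}$$

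Let $C_0$ be a large constant. If $L\le C_0x$, let $f$ equal $1+6\epsilon$ on $(0,1/2)$ and $1-6\epsilon$ elsewhere. Both divergences between $f$ and $U$ are at most $36\epsilon^2$. All claims then hold with $n=\lfloor x/(36\epsilon^2)\rfloor$, by the chain rule.

Suppose now that $L>C_0x$, and set
$$s=\lfloor\sqrt{xL}/40\rfloor,\qquad b=\lfloor L/(3s)\rfloor,\qquad a=15\epsilon/\sqrt s,\qquad n=\lfloor a^{-2}\rfloor.$$
For $C_0$ large, we have $s\ge64x+40$, $b\ge1$ and $s/b\le6s^2/L\le x/200$.

*Construction.* Split $(0,1)$ into the cells $B_q=(4^{-3qb},4^{-3(q-1)b}]$, for $q=1,\dots,s$, and the remainder $B_{s+1}$. For $q\le s$ and $i\in I_q=\{(3q-2)b+1,\dots,(3q-1)b\}$, let
$$\psi_i(u)=2^i\big(1\{u\le4^{-i}\}-\kappa_i\big)1\{u\in B_q\},$$
where $\kappa_i\le4^{3(q-1)b-i}$ is chosen so that $\int\psi_i=0$. Put $\beta_q=a2^{(3q-1)b}$. For $i,j\in I_q$, direct calculation gives
$$-\beta_{q-1}\le a\psi_i\le\beta_q,\qquad\int\psi_i^2\ge\tfrac12,\qquad0\le\int\psi_i\psi_j\le2^{-|i-j|}.\tag{7}$$
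Moreover $\beta_{q-1}\le\beta_q/8$, and $\beta_s\le15\epsilon\,2^L\le1/8$ if $\epsilon_0$ is small.

Let $g$ be the density proportional to $1+4\beta_{q-1}$ on $B_q$, for $q\le s+1$. Then $2/3\le g\le3/2$ and
$$\int(g-1)^2\le16\sum_q\beta_{q-1}^2|B_q|\le16(s+1)a^24^{-b}\le8sa^2/b.\tag{8}$$
Independently, declare each cell $q\le s$ *active* with probability $1/2$, and draw $i_q$ uniformly from $I_q$. Define
$$f=g\prod_{q\text{ active}}(1+a\psi_{i_q}).$$
This is a density bounded by 2, and it is nonincreasing within each cell. It is also nonincreasing across cells, because $(1+4\beta_q)(1-\beta_q)\ge(1+4\beta_{q-1})(1+\beta_q)$.

*Claim (i).* By orthogonality,
$$\int(f-1)^2=\int(g-1)^2+a^2\sum_{q\text{ active}}\int g^2\psi_{i_q}^2.$$
This is at most $11sa^2$. It is at least $sa^2/18$ when at least $s/4$ cells are active, which fails with probability at most $e^{-s/8}\le0.01e^{-8x}$. Since $sa^2=225\epsilon^2$, (6) gives the claim.

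*Claim (ii).* The density of $E[f^{\otimes n}]$ at $X_1,\dots,X_n$ factorizes as $\prod_tg(X_t)\prod_q\Lambda_q$, where
$$\Lambda_q=\frac12+\frac1{2b}\sum_{i\in I_q}W_i,\qquad W_i=\prod_{t\le n}\big(1+a\psi_i(X_t)\big).$$
Under $U^{\otimes n}$, each $W_i$ has mean one. By (7) and $na^2\le1$,
$$\mathrm{Cov}(W_i,W_j)=\Big(1+a^2\int\psi_i\psi_j\Big)^n-1\le2\cdot2^{-|i-j|}.$$
Thus $\mathrm{Var}(\Lambda_q)\le2/b$. Since $\Lambda_q\ge1/2$, (6) and (8) bound the divergence by $n\int(g-1)^2+\sum_q\mathrm{Var}(\Lambda_q)\le10s/b\le x$.

*Claim (iii).* We may assume that exactly $n$ samples are taken, the $t$-th being $X_t$ from arm $k_t$. Define $W_i^k$ and $\Lambda_q^k$ as above, with the product restricted to times at which $k_t\ne k$. The factorization gives
$$\sum_kKL(P,P^{(k)})=n\int g\ln g+\sum_q\sum_kE_P\ln\frac{\Lambda_q}{\Lambda_q^k}.\tag{9}$$
By (8), the first term is at most $8s/b$.

Fix $q$, and let $R$ be the law $P$ with cell $q$ forced to be inactive. Then $dP=\Lambda_q\,dR$, and $\Lambda_q^k\,dR$ is also a probability measure. Bounding $KL$ by $\chi^2$ and using $\Lambda_q^k\ge1/2$, we obtain
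$$E_P\ln\frac{\Lambda_q}{\Lambda_q^k}\le2E_R(\Lambda_q-\Lambda_q^k)^2=\frac1{2b^2}\sum_{i,j\in I_q}E_R[D_i^kD_j^k],\qquad D_i^k=W_i-W_i^k.\tag{10}$$

Under $R$, given the past, $X_t$ has a fixed constant density on $B_q$, which is at most $3/2$. So the variables $a\psi_i(X_t)$ have conditional mean zero and deterministic conditional covariances $v_{ij}\in[0,(2/n)2^{-|i-j|}]$.

Write $W_i(t)$ and $D_i^k(t)$ for the values after $t$ samples. Then $E_RW_i(t)^2\le e^2$, and $D_i^k$ is a martingale with increments $a\psi_i(X_t)H_i^k(t)$, where
$$H_i^k(t)=\begin{cases}W_i(t-1),&k_t=k,\\D_i^k(t-1),&k_t\ne k.\end{cases}$$
Let $V_i(t)=e^2+\sum_kE_RD_i^k(t)^2$. Only one arm is sampled at each time, so $\sum_kE_RH_i^k(t)^2\le V_i(t-1)$. Hence $V_i(t)\le(1+2/n)V_i(t-1)$, and $V_i(t)\le e^4$ for $t\le n$. By Cauchy–Schwarz,
$$\sum_kE_R[D_i^kD_j^k]=\sum_{t\le n}v_{ij}\sum_kE_R[H_i^k(t)H_j^k(t)]\le2e^4\,2^{-|i-j|}.$$
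By (10), each cell contributes at most $3e^4/b$ to (9). The total is at most $172s/b\le x$. □

## 4 Algorithms

We give an algorithm for the PAC problem, and then use it within an algorithm for exact identification. Both learn a *score*, that is, a nondecreasing function of the reward, and compare arms by their scores on fresh samples.

### 4.1 The All-Q Algorithm

The algorithm uses three procedures. They take a target value $\gamma\in(0,1]$ for the squared gap, and use $J=\lceil\log_2(8/\gamma)\rceil$ levels $\lambda_s=2^{-s}$, $s=1,\dots,J$. A parameter $t\ge1$ sets the effort spent on learning. The universal constants $C_1,C_2$ are fixed in Lemma 2. Every call uses fresh samples.

**Score**$(j,p,\gamma,t)$.

1. Draw $N=2^J\lceil6(t+4)\rceil$ rewards, each from arm $j$ or arm $p$ according to a fair coin. Let $x_s$ be the $(N\lambda_s)$-th largest of them and $y_s$ the $(N\lambda_s)$-th smallest.
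2. Let $\Phi(z)\in\mathbb R^{2J}$ have the coordinates $\lambda_s^{-1/2}1\{z>x_s\}$ and $-\lambda_s^{-1/2}1\{z<y_s\}$.
3. Draw $n=\lceil C_1t/\gamma\rceil$ more rewards from each of the two arms. Let $Y$ be the average of $\Phi$ on arm $j$ minus its average on arm $p$.
4. Return $\varphi=\langle Y_+,\Phi\rangle$, where $Y_+$ is the coordinatewise positive part.

**Test**$(j,k,\varphi,\gamma,t,\alpha)$. Play $\lceil13\ln(1/\alpha)\rceil$ games. In each, draw $\lceil10C_2(1+J/t)/\gamma\rceil$ rewards from each of the arms $j$ and $k$. Arm $j$ wins the game if its sum of $\varphi$ is strictly larger. Declare that $j$ *beats* $k$ if it wins at least 70% of the games.

**Duel**$(j,k,\gamma,\alpha)$. Put $x=\ln(2/\alpha)$ and $t=x+\sqrt{xJ}$. Compute $\varphi=$ Score$(j,k,\gamma,t)$ and run Test$(j,k,\varphi,\gamma,t,\alpha/2)$.

The duels are arranged in a knockout tournament, with accuracies that tighten geometrically as in [11, 12].

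> **Algorithm 1: All Quantiles (All-Q)**
>
> 1. Input: a set of arms $S$, and constants $\epsilon,\delta>0$.
> 2. For $i=1,2,\dots$, while $|S|>1$:
>    - Set $\epsilon_i=(\epsilon/3)(3/4)^i$ and pair the arms of $S$. An unpaired arm stays in $S$.
>    - For each pair $(j,k)$, run Duel$(j,k,\epsilon_i^2,\delta2^{-i})$. Remove $k$ if $j$ beats it, and otherwise remove $j$.
> 3. Return the remaining arm.

**Theorem 2.** *For every $\epsilon\in(0,1]$, Algorithm 1 is $(\epsilon,\delta)$-correct, and it always uses*
$$T\le CK\,\frac{\ell+\sqrt{\ell L}}{\epsilon^2}$$
*samples.*

This matches part 1 of Theorem 1. The square root comes from a balance in each duel. Learning costs $t/\gamma$ samples, testing then costs $x(1+J/t)/\gamma$, and our choice of $t$ minimizes the order of the sum.

*Proof.* (Theorem 2). Let $b_i$ be a best arm among those that enter round $i$. By Lemma 3 below, with probability at least $1-\delta2^{-i}$, either $b_i$ survives the round or it loses to an arm within distance $\epsilon_i$. In the latter case $b_{i+1}$ lies between that arm and $b_i$. In both cases (2) gives $h(F_{b_{i+1}},F_{b_i})\le\epsilon_i$. As $\sum_i\epsilon_i=\epsilon$, the triangle inequality and a union bound prove correctness.

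Round $i$ has at most $K2^{1-i}$ duels, with $x\le Ci\ell$ and $J\le CiL$. By Lemma 3, it costs at most $CKi(8/9)^i(\ell+\sqrt{\ell L})/\epsilon^2$ samples. Summing over $i$ gives the bound. □

**Lemma 2.** *Score uses at most $Ct/\gamma$ samples and returns a nondecreasing function $\varphi$. For suitable $C_1,C_2$, if $F_p\preceq_{lr}F_j$ and $h^2(F_p,F_j)\ge\gamma$, then with probability at least $1-e^{-t}$,*
$$\mu:=E_j\varphi-E_p\varphi>0\quad\text{and}\quad\mathrm{Var}_j\varphi+\mathrm{Var}_p\varphi\le C_2(1+J/t)\,\mu^2/\gamma.\tag{11}$$
*Here $E_j$ and $\mathrm{Var}_j$ refer to a new reward from arm $j$, with $\varphi$ fixed.*

*Proof.* The first assertion holds since $2^J<16/\gamma$ and every coordinate of $\Phi$ is nondecreasing. Let $M$ and $\rho$ correspond to the pair $(F_p,F_j)$.

*The thresholds.* The mass $u_s=M(x_s,\infty)$ is the $(N\lambda_s)$-th smallest of $N$ uniform variables. By Chernoff's bounds, it falls outside $[\lambda_s/2,2\lambda_s]$ with probability at most $2e^{-N\lambda_s/6}$. The same holds in the lower tail. These probabilities sum to at most $8e^{-t-4}\le e^{-t}/3$. We condition on thresholds for which all $2J$ masses are in range.

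*The signal.* Let $\theta=E_j\Phi-E_p\Phi$. All its coordinates are nonnegative. Let $\tilde\rho(u)$ be the value of $\rho$ at the point with upper $M$-tail mass $u$, and put $\tilde\rho_+(u)=0$ for $u\ge1$. On $(0,1)$, the function $\tilde\rho$ is nonincreasing and has integral zero, so $\int_0^u\tilde\rho\ge u\tilde\rho_+(u)$. Hence the upper-tail coordinates satisfy
$$\theta_s^2=\frac4{\lambda_s}\Big(\int_0^{u_s}\tilde\rho\Big)^2\ge\lambda_s\,\tilde\rho_+(2\lambda_s)^2\ge\frac12\int_{2\lambda_s}^{4\lambda_s}\tilde\rho_+^2.$$
Since $|\rho|\le1$, their squares sum to at least $\frac12(\int\rho_+^2dM-2\lambda_J)$. The lower tail gives the same bound for the negative part of $\rho$. By (1) and $\lambda_J\le\gamma/8$,
$$\|\theta\|^2\ge\tfrac12(\gamma-4\lambda_J)\ge\gamma/4.\tag{12}$$

*The noise.* Within one tail, $E_M[\Phi_s\Phi_{s'}]\le2\cdot2^{-|s-s'|/2}$, and this nonnegative matrix has row sums below 12. Combining the tails gives $E_M\langle v,\Phi\rangle^2\le24\|v\|^2$ for all $v$. Therefore
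$$\mathrm{Var}_j\langle v,\Phi\rangle+\mathrm{Var}_p\langle v,\Phi\rangle\le48\|v\|^2.\tag{13}$$
Also $\|\Phi\|\le8/\sqrt\gamma$. Thus $Y-\theta$ is an average of $n$ i.i.d. centered vectors, with norm at most $B=32/\sqrt\gamma$ and variance at most $\sigma^2=48$ in every direction.

Apply Bernstein's inequality in the direction of $\theta$. By (12), $\langle Y,\theta\rangle\ge\|\theta\|^2/2$ except with probability $e^{-cn\gamma}$. This is at most $e^{-t}/3$ when $C_1$ is large.

Talagrand's inequality, in Bousquet's form [6, Theorem 12.5], implies that for such an average and every $z>0$, with probability at least $1-e^{-z}$,
$$\|Y-\theta\|\le C\big(E\|Y-\theta\|+\sigma\sqrt{z/n}+Bz/n\big).$$
Here $E\|Y-\theta\|\le\sqrt{96J/n}$. With $z=t+\ln3$, the right side is at most $C\sqrt{\gamma(1+J/t)}$. By (12), we then have $\|Y\|^2\le C(1+J/t)\|\theta\|^2$.

On these two events, since $\theta\ge0$,
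$$\mu=\langle Y_+,\theta\rangle\ge\langle Y,\theta\rangle\ge\|\theta\|^2/2.$$
By (13), the sum of the variances is at most $48\|Y\|^2\le C(1+J/t)\mu^2/\|\theta\|^2$. A last use of (12) gives (11). □

**Lemma 3.** *Let $\alpha\le1/2$, and let $\varphi$ be a score.*

1. *If $F_j\preceq F_k$, then $j$ beats $k$ in Test with probability at most $\alpha$.*
2. *If $\varphi$ satisfies (11) and $F_k\preceq F_p$, then $j$ beats $k$ in Test with probability at least $1-\alpha$.*
3. *Duel uses at most $C(x+\sqrt{xJ})/\gamma$ samples. In it, $j$ beats $k$ with probability at most $\alpha$ if $F_j\preceq F_k$. It does so with probability at least $1-\alpha$ if $F_k\preceq_{lr}F_j$ and $h^2(F_k,F_j)\ge\gamma$.*

*Proof.* Since $\varphi$ is nondecreasing, the probability that $j$ wins a game can only decrease when $F_k$ is raised under $\preceq$. When $F_k=F_j$, it is at most $1/2$ by symmetry. When $F_k=F_p$ and (11) holds, it is at least $0.9$ by Chebyshev's inequality. Hoeffding's inequality with deviation $0.2$ proves the first two claims. The third follows from these and Lemma 2 with $p=k$, since $e^{-t}\le\alpha/2$. □

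### 4.2 The Doubled All-Q Algorithm

We turn to exact identification with unknown gaps. As in [15], each round finds a nearly optimal reference arm and removes arms that are clearly worse. The new element is that scores are shared. A score learned against one arm works against every arm below it, so a constant number of scores serves the whole round.

> **Algorithm 2: Doubled All-Q (one run)**
>
> 1. Input: $\delta>0$. Let $S$ be the set of all arms.
> 2. For $r=1,2,\dots$, while $|S|>1$:
>    - Set $\gamma_r=2^{-r}/4$, $\alpha_r=\delta/(62r^2)$ and $t_r=4+\sqrt{|S|\,r\ln(1/\alpha_r)}$.
>    - Let $j$ be the output of Algorithm 1 on a copy of $S$, with parameters $(\sqrt{\gamma_r},0.01)$.
>    - Draw 31 pivots independently and uniformly from $S$. For each pivot $p$, compute $\varphi=$ Score$(j,p,\gamma_r,t_r)$, and run Test$(j,k,\varphi,\gamma_r,t_r,\alpha_r)$ for every $k\in S\setminus\{j\}$.
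>    - Remove from $S$ every arm that was beaten in one of these tests.
> 3. Return the remaining arm.

A run that loses the optimal arm may never stop. Following [8], the full algorithm therefore interleaves independent runs. Run $i=1,2,\dots$ has parameter $\delta2^{-i}$, and it samples at the times that are odd multiples of $2^{i-1}$. The first run to stop gives the answer.

**Theorem 3.** *The Doubled All-Q algorithm is $(0,\delta)$-correct. On every ordered instance with $h_2>0$,*
$$E[T]\le C\sum_{k=2}^K\frac1{h_k^2}\left(\ell+\sqrt{L_k}+\sqrt{\frac{L_k(\ell+\ln L_k)}k}\right).\tag{14}$$

When all gaps are of order $\epsilon$, the bound is of order $\big(K\ell+K\sqrt L+\sqrt{KL(\ell+\ln L)}\big)/\epsilon^2$. This matches part 2 of Theorem 1 whenever $K+\ell\ge\ln L$. Part 4 shows that the term $\ln L_k$ cannot be removed. Correctness needs less than the likelihood ratio order: the proof only uses that $F_k\preceq F_1$ for all $k$.

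*Proof.* Consider one run with parameter $\delta$. By Lemma 3(1), it removes arm 1 with probability at most $\sum_r31\alpha_r\le\delta$. Summing over the runs proves correctness.

*Progress in one round.* Condition on the set $S$ at the start of round $r$, and suppose that it contains arm 1 and $y\ge1$ other arms. Call an arm *far* if $h_k^2\ge2^{-r}$. With probability at least $0.99$ we have $h_j\le\sqrt{\gamma_r}$. In that case every far arm $p$ lies below $j$ by (2), and $h^2(F_p,F_j)\ge\gamma_r$ by the triangle inequality.

List the far arms of $S$ from best to worst, and consider the $i$-th one. With probability $1-(1-i/|S|)^{31}$, some pivot is among the first $i$ far arms. Take the first such pivot drawn. By Lemmas 2 and 3(2), the $i$-th far arm is then removed, unless the choice of $j$, that pivot's score, or the corresponding test fails. Each of these failures has probability at most $1/48$. So the expected number of far arms that survive is at most
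$$\frac{3y}{48}+\sum_{i=1}^{y}\Big(1-\frac i{|S|}\Big)^{31}\le\frac y{16}+\frac{|S|}{32}\le\frac y8.$$

Let $y_r$ equal $|S|-1$ at the start of round $r$ if arm 1 is still present, and zero if it has been removed or the run has stopped. For $k\ge2$, let $r_k$ be the first $r\ge1$ with $2^{-r}\le h_k^2$. We have shown that
$$E[y_{r+1}]\le E[y_r]/8+|\{k\ge2:r<r_k\}|.\tag{15}$$
By induction, $E[y_r]\le2\sum_{k\ge2}z_k(r)$, where $z_k(r)=8^{-(r-r_k)_+}$.

Any nonincreasing nonnegative sequence satisfies $\sqrt{\sum_ia_i}\le\sum_i\sqrt{a_i/i}$. This follows by squaring, since $\sum_{i'\le i}\sqrt{a_{i'}/i'}\ge\sqrt{ia_i}$. As $z_k(r)$ is nonincreasing in $k$, Jensen's inequality gives
$$E[\sqrt{y_r}]\le2\sum_{k\ge2}\sqrt{z_k(r)/k}.$$

*Cost of one run.* Put $\ell_r=\ell+\ln r$. In round $r$ we have $J=r+5$. Up to constants, the choice of $j$ costs $2^r|S|\sqrt r$, the scores cost $2^rt_r$, and the tests cost $2^r|S|\ell_r(1+r/t_r)$. The rounds that start with arm 1 present therefore have expected total cost at most
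$$C\sum_{k\ge2}\sum_{r\ge1}2^r\left(z_k(r)\big(\ell_r+\sqrt r\big)+\sqrt{z_k(r)\,r\,\ell_r/k}\right).$$
Since $2/\sqrt8<1$, each inner sum is at most a constant times its term at $r=r_k$. Now $2^{r_k}\le2/h_k^2$, $r_k\le CL_k$ and $\ln r\le\sqrt r$. So this cost is at most $C\Gamma$, where $\Gamma$ is the sum in (14).

*Interleaving.* Let $T_i$ be the length of run $i$ if executed alone, and let $G_i$ be the event that it never removes arm 1. The bound above, with $\delta2^{-i}$ in place of $\delta$, gives $E[T_i1_{G_i}]\le Ci\Gamma$. Also $T\le2^iT_i$ for every $i$. Splitting according to the first $i$ for which $G_i$ occurs, independence yields
$$E[T]\le\sum_{i\ge1}2^i\,Ci\Gamma\prod_{i'<i}\delta2^{-i'}\le C\Gamma.\qquad\square$$

### 4.3 Arms That Need Not Be Comparable

In a dominated instance, scores cannot be shared and a tournament may be misled. We instead choose the reference by its success against a random opponent; a related device is used in [16].

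Round $r$ of Algorithm 2 is replaced as follows. For $j\in S$, let $w(j)$ be the probability that $j$ beats a uniformly drawn $k\in S\setminus\{j\}$ in Duel$(j,k,2^{-r},\alpha_r)$. One such duel is a Bernoulli sample with mean $w(j)$. Median Elimination [11] uses at most $C|S|$ of these samples and returns, with probability at least $31/32$, an arm $j$ with $w(j)\ge\max w-1/32$. This arm then duels every other arm of $S$ once, with the same parameters, and those it beats are removed. The runs are interleaved as before.

**Theorem 4.** *The modified algorithm is $(0,\delta)$-correct on dominated instances. On every such instance with $h_2>0$,*
$$E[T]\le C\sum_{k=2}^K\frac{\ell+\sqrt{L_k(\ell+\ln L_k)}}{h_k^2}.$$

For $\delta\le1/L_2$, this matches part 3 of Theorem 1 for every vector of small gaps.

*Proof.* Arm 1 faces at most one eliminating duel per round, so correctness follows as before.

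Suppose that $S$ contains arm 1 and $y$ other arms, of which $m$ are not far. By Lemma 3(3), $y(1-w(1))\le m+\alpha_ry$. Also $E[w(j)]\ge w(1)-1/16$. After the round, the expected value of $|S|-1$ is therefore
$$y\big(1-E[w(j)]\big)\le m+y/8.$$
So (15) holds again. Round $r$ costs at most $C2^r|S|(\ell_r+\sqrt{r\ell_r})$ samples. The summation over rounds and the interleaving argument in the proof of Theorem 3 now give the bound. □

## 5 Examples

By (3), $h_k^{-2}\le8\lambda/\Delta_{k,\lambda}^2$ for every $\lambda$. Up to the square-root terms, our bounds are thus as good as those of Max-Q with the best level chosen separately for each arm. The following location families make the comparison concrete. In each, arm $k$ is the optimal arm shifted down by $\Delta_k\le1/4$.

*Example 1.* For uniform noise on an interval of length one, the setting of the experiments in [10], we have $h_k^2=\Delta_k$. Bounds based on mean gaps scale as $\Delta_k^{-2}$. The Max-Q bound scales at best as $\lambda/\min(\lambda,\Delta_k)^2$, which is of order $\Delta_k^{-1}$ only when $\lambda$ is of order $\Delta_k$. Theorem 3 gives $\Delta_k^{-1}$, up to logarithms, for all arms at once and without tuning.

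*Example 2.* For the triangular density $(1-|z|)_+$, every level has $\lambda/\Delta_{k,\lambda}^2\ge1/(2\Delta_k^2)$. On the other hand,
$$h_k^2\ge\frac12\int_{\Delta_k}^{1/2}\big(\sqrt y-\sqrt{y-\Delta_k}\big)^2dy\ge\frac{\Delta_k^2}8\ln\frac1{2\Delta_k}.$$
As the gaps shrink, (14) therefore improves by an unbounded factor on the Max-Q bound, even with a level chosen by an oracle.

*Example 3.* For standard Gaussian noise, $h_k^2$ is of order $\Delta_k^2$. The algorithms of [2, 22], which are built for this scale of noise, avoid our square-root terms. Our bound remains valid after any unknown strictly increasing transformation of the rewards, including one that makes all means infinite.

## 6 Conclusion

We determined, up to universal constants, the PAC sample complexity of pure exploration in an unknown MLR family. It is attained by comparing rewards and combining all quantile levels. We also obtained matching bounds for exact identification, in ordered instances with comparable gaps and in dominated instances with arbitrary gaps, outside a range of parameters governed by an iterated logarithm.

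We did not optimize the constants, which are large. It remains open to find the optimal form of (14) when the gaps of an ordered instance are spread over many scales. There, the gap entropy of [2, 22] should interact with the cost of learning the scores.
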